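# Exact Rates for Bayesian Wavelet Estimators

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the posterior mean, posterior median and Bayes Factor estimators when each wavelet coefficient is a priori either zero or drawn from a density, the slab. For the Gaussian slab with the usual geometric hyperparameters we find the exact order of the maximal mean squared error over every Besov ball $b^s_{p,q}$. It follows that all three estimators can attain the rate $(\log n/n)^{2s/(2s+1)}$ for $p<2$, where the rates previously obtained for this prior were in general slower by a power of $n$. We then take a general slab and optimize over all hyperparameters that do not depend on $n$. For $p<2$ we give a necessary and sufficient condition on the tail of the slab for the minimax rate to be attainable, and determine the loss when it fails. The critical tail for the mean and the median is $\exp(-|x|^\kappa)$, where $\kappa=p-(2-p)/(2s)$.

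Key words: Bayes Factor, Besov spaces, minimax estimation, posterior mean, posterior median, spike-and-slab prior, tail condition, wavelets

## 1. Introduction

Suppose that an unknown function $f$ is observed in Gaussian white noise,

$$dY(x)=f(x)\,dx+n^{-1/2}\,dW(x),\qquad 0\le x\le1, \tag{1}$$

and lies in a ball of the Besov space $B^s_{p,q}$. The minimax mean squared error is then of order $n^{-2s/(2s+1)}$. For $p<2$ the ball contains spatially inhomogeneous functions, and linear estimators miss this rate by a power of $n$ (Donoho & Johnstone, 1998). A standard Bayesian way to obtain a non-linear estimator is to give the wavelet coefficients independent priors that mix an atom at zero with a slab.

Abramovich, Amato & Angelini (2004), hereafter AAA, bounded the risks of the posterior mean, posterior median and Bayes Factor for the Gaussian slab with the hyperparameters of Abramovich *et al.* (1998). For $p\ge2$ their bounds are minimax up to a logarithm. For $p<2$ they reach only the linear rate for the mean and the median. For the Bayes Factor they lose a power of $n$ when $p<(2s+2)/(2s+1)$.

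Later work improved on these rates by changing the procedure. Johnstone & Silverman (2005) obtained the minimax rate adaptively, using heavy-tailed slabs and weights estimated from the data. Abramovich *et al.* (2010) and Gao *et al.* (2020) did so with priors that couple the coefficients. Pensky (2006) let deterministic hyperparameters depend on $n$. For $1\le p<2$ she showed that the posterior mean is minimax up to a logarithm, either with a heavy-tailed slab or with a Gaussian slab and an inflated working noise variance. Pensky & Sapatinas (2007) made a parallel study of the Bayes Factor. Autin *et al.* (2006) showed that Gaussian slabs of large variance, tuned to the noise level, match heavy-tailed slabs in terms of maxisets. See also Hoffmann *et al.* (2015) for posterior contraction under spike-and-slab priors.

The role of the tail has also been studied for priors without an atom. Gaussian priors are suboptimal for $p<2$ (Agapiou & Wang, 2024), while polynomial tails give the minimax rate up to logarithms (Agapiou *et al.*, 2025). Exponential-power priors are treated by Agapiou *et al.* (2021, 2026). The closest sharp result is that of Dolera *et al.* (2024), who found matching upper and lower contraction rates for Laplace priors with power-law scales when $p=q\ge1$. These works give sufficient conditions, or analyse a particular family of priors. To our knowledge, it has not been determined which slabs can give the minimax rate.

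This paper has two main results. The first replaces the upper bounds of AAA by the exact order of the risk, for a wider range of hyperparameters and Besov balls. It shows that their estimators, with their prior, are within a logarithm of the minimax rate for every $p$ once the hyperparameters are chosen differently. The second characterizes the rates that a given slab can attain for $p<2$ with arbitrary hyperparameters that do not depend on $n$. In particular, it shows exactly when the logarithm can be removed.

Section 2 describes the model and the estimators. The results are stated in section 3 and applied to particular slabs in section 4. Section 5 contains some remarks, and the proofs are in the appendix.

## 2. The model

### 2.1. Wavelet series and Besov balls

In a sufficiently regular periodic orthonormal wavelet basis, (1) becomes

$$Y_{jk}=w_{jk}+n^{-1/2}z_{jk},\qquad j\ge0,\quad 0\le k<2^j, \tag{2}$$

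with independent $N(0,1)$ errors. We omit the scaling coefficient, which is estimated by its observation with risk $1/n$.

Throughout, $0<p,q\le\infty$, $s>(1/p-1/2)_+$ and $R>0$. The Besov ball is

$$\Theta=b^s_{p,q}(R)=\{w:\|(\epsilon_j)_{j\ge0}\|_q\le R\},\qquad \epsilon_j=2^{j(s+1/2-1/p)}\|w_j\|_p .$$

Put

$$r=\frac{2s}{2s+1},\qquad s'=s-\Big(\frac1p-\frac12\Big)_+,\qquad j_n=\Big\lfloor\frac{\log_2n}{2s+1}\Big\rfloor .$$

The minimax risk over $\Theta$ is of order $n^{-r}$. Comparing the $l_2$ and $l_p$ norms on one level gives

$$\sup_{w\in\Theta}\|w_j\|_2=R2^{-js'}. \tag{3}$$

### 2.2. Prior model

The coefficients are a priori independent, with

$$w_{jk}\sim\pi_j\,\tau_j^{-1}\gamma(\cdot/\tau_j)+(1-\pi_j)\,\delta(0),\qquad 0<\pi_j\le1,\quad\tau_j>0. \tag{4}$$

We assume that the slab $\gamma$ is an even, bounded density, non-increasing on $[0,\infty)$, with a finite absolute moment of some order greater than 2. Its support may be compact. Since a scale factor can be absorbed into $\tau_j$, we take $\gamma(1)>0$.

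We call the prior *fixed* if the numbers $\pi_j$ and $\tau_j$ do not depend on $n$. They may depend on $s,p,q$ and $R$. A fixed prior describes beliefs about $f$ that do not change with the amount of data (cf. Zhao, 2000).

The prior studied by AAA is the fixed prior in which $\gamma$ is the standard normal density $\phi$ and

$$\tau_j^2=c_12^{-\alpha j},\qquad \pi_j=\min(1,c_22^{-\beta j}),\qquad c_1,c_2>0. \tag{5}$$

If $p,q\ge1$, $0\le\beta\le1$ and $\alpha>2s+1-2\beta/p$, its realizations belong to $B^s_{p,q}$ almost surely (Abramovich *et al.*, 1998).

### 2.3. Bayesian wavelet estimators

It is convenient to describe one coefficient in units of the noise. Put $X=\sqrt n\,Y_{jk}$, $\theta=\sqrt n\,w_{jk}$, $t=\sqrt n\,\tau_j$ and $\pi=\pi_j$, so that $X=\theta+z$. Let $U$ have density $\gamma$. Under the prior, the mean of $X$ is a variable $\vartheta$ that equals $tU$ with probability $\pi$ and zero otherwise. The Bayes factor of the slab and the posterior odds of the atom are

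$$\mathcal B(x)=E\big[\cosh(xtU)e^{-t^2U^2/2}\big],\qquad \eta(x)=\frac{1-\pi}{\pi\mathcal B(x)}, \tag{6}$$

and the marginal density of $X$ is $\mu=(\pi\mathcal B+1-\pi)\phi$.

We consider three rules $d$:

- the posterior mean $E(\vartheta\mid X=x)$;
- the posterior median, which is unique because the support of the posterior is an interval;
- the Bayes Factor rule $xI(\eta(x)<1)$ of Vidakovic (1998).

The estimate of $w_{jk}$ is $w^*_{jk}=d(X)/\sqrt n$, and we write

$$e(\theta)=E\{d(\theta+z)-\theta\}^2,\qquad \mathcal R_n=\sup_{w\in\Theta}E\|w^*-w\|_2^2 .$$

The three rules share the following properties. Here $\Phi$ is the standard normal distribution function.

**Lemma 1**
*Each rule is odd and non-decreasing, and $0\le d(x)\le x$ for $x\ge0$. Moreover, $e(0)\le1$, and there is an absolute constant $C$ such that for $\theta\ge0$*

$$\max\big\{\theta^2\Phi(-\theta),\ \tfrac12(\theta-d(\theta))^2\big\}\le e(\theta)\le2e(0)+C\theta^2 .$$

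*If $\eta(\theta)\ge1$, then $e(\theta)\ge\theta^2/8$.*

The shrinkage property is well known (e.g. Pensky, 2006, lemma 1). The lemma is proved in appendix A1.

## 3. Main results

We start with the Gaussian slab and the hyperparameters (5). For $\alpha>1$ and $p,q\ge1$, theorem 2 of AAA states that the posterior mean and median satisfy

$$\mathcal R_n=O\big(n^{-1+1/\alpha}\log n\big)+O\big(n^{-2s'/\alpha}\big). \tag{7}$$

Their bound for the Bayes Factor has the same first term.

For $p<2$ let $\alpha_c=2ps'/(2-p)$, and for $p\ge2$ let $\alpha_c=\infty$. Define

$$\omega_\alpha(v)=\begin{cases}v^{2s/(2s+1+\alpha)},&\alpha<\alpha_c,\\ v^{1-p/2}\{\log(1/v)\}^{(1-p/q)_+},&\alpha=\alpha_c,\\ v^{2s'/(2s'+\alpha)},&\alpha>\alpha_c.\end{cases}$$

**Theorem 1 (exact rates for the Gaussian slab)**
*Let $\gamma=\phi$ and let (5) hold with $\alpha>0$, $\beta\ge0$ and $\alpha+\beta>1$. For the Bayes Factor with $\beta=0$, assume that $c_2<1/2$. Put $L=\log n$ if $\beta>0$, and $L=1$ if $\beta=0$. Then, as $n\to\infty$,*

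$$\mathcal R_n\asymp\Big(\frac Ln\Big)^{r}+\frac1n\Big(\frac nL\Big)^{(1-\beta)/\alpha}+\Delta_n, \tag{8}$$

*where $\Delta_n=n^{-2s'/\alpha}$ for the posterior mean and median, and $\Delta_n=\omega_\alpha(L/n^2)$ for the Bayes Factor.*

In the excluded case $\beta=0$, $c_2\ge1/2$, the Bayes Factor thresholds stay bounded as $j\to\infty$, and the risk is infinite.

The main gain over (7) is that the variance term decreases with $\beta$. This allows a smaller $\alpha$, and hence a smaller bias.

**Corollary 1**
*Assume the conditions of theorem 1.*

1. *Let $\beta>0$. The posterior mean and median satisfy $\mathcal R_n\asymp(\log n/n)^r$ if and only if*
$$(2s+1)(1-\beta)\le\alpha\le(2s+1)s'/s .$$
*In this range the Bayes Factor has the same rate.*
2. *Let $\beta=0$ and $\alpha=2s+1$. For $p\ge2$ all three estimators satisfy $\mathcal R_n\asymp n^{-r}$. The Bayes Factor also does so for $p>(2s+2)/(2s+1)$, and for $p=(2s+2)/(2s+1)$ if $q\le p$.*

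For $1\le p<2$ and $q\ge1$, take $\beta=1$ and $2s'<\alpha\le2s'+s'/s$. The prior is then supported on $B^s_{p,q}$, as AAA require, and all three risks are of order $(\log n/n)^r$.

For example, let $s=p=1$. Up to logarithms, the choices of AAA give $n^{-1/2}$ for the mean and the median, and $n^{-(2-\sqrt2)}$ for the Bayes Factor. The choice $\alpha=3/2$, $\beta=1$ gives $(\log n/n)^{2/3}$ for all three. This does not conflict with their polynomial lower bounds, which concern only their particular values of $\alpha$.

Corollary 1 also covers the default $\alpha=1/2$, $\beta=1$ of Abramovich *et al.* (1998), which (7) excludes. With constant $c_1$ and $c_2$, this single prior gives the rate $(\log n/n)^r$ on every ball with $s\ge1/p$. Such a logarithm is the known cost of adaptation for rules that treat each coefficient separately (Cai, 2008).

Theorem 1 corrects two logarithmic statements of AAA. The logarithms in their lower bounds are absent when $\beta=0$. Also, for $p=(2s+2)/(2s+1)$, $q=\infty$, $\alpha=2s+1$ and $\beta>0$, the risk of the Bayes Factor has order $n^{-r}(\log n)^{1+r/2}$, slightly above their upper bound.

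We now allow any slab of section 2.2 and any fixed hyperparameters. Let $0<p<2$. The tail of the slab is described by

$$h(x)=1+\log\frac{\gamma(0)}{\gamma(x)}\in[1,\infty],\qquad h_i=h(2^i),\quad i\ge0 .$$

Define

$$g_i=\begin{cases}h_i&\text{for the posterior mean and median},\\ \min_{0\le l\le i}2^{i-l}h_l&\text{for the Bayes Factor}.\end{cases} \tag{9}$$

The Besov ball enters through two indices,

$$\kappa=p-\frac{2-p}{2s}\in(0,p),\qquad \rho=\frac{r}{(1-p/q)_+}\in(0,\infty].$$

For $x\ge1$ put

$$K(x)=\big\|(2^{-\kappa i}g_i)_{0\le i\le\log_2x}\big\|_\rho\in[1,\infty]. \tag{10}$$

Finally, call a non-decreasing function $\ell:[1,\infty)\to[1,\infty)$ a *gauge* if $\ell(x^2)\le C\ell(x)$ for some $C$ and all $x$. Constants, iterated logarithms and powers of the logarithm, suitably defined near 1, are gauges.

**Theorem 2 (rates attainable with a given slab)**
*Let $0<p<2$, let $\gamma$ be as in section 2.2, and consider any one of the three estimators. For every gauge $\ell$ the following are equivalent:*

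(a) *some fixed prior (4) gives $\mathcal R_n=O\{(\ell(n)/n)^r\}$;*

(b) $\log\min\{n,K(n)\}=O(\ell(n))$.

*When (b) holds, the bound in (a) is attained by the following prior, which does not depend on $\ell$:*

$$\tau_j=a_j2^{-j(s+1/2)},\qquad \pi_j=\frac1{3a_j^2},\qquad a_j=\min\{Z_j,K(Z_j)\}^{6/\kappa}, \tag{11}$$

*where $Z_j=\max(1,4R2^{j/p})$.*

No regularity of the sequences $\pi_j$ and $\tau_j$ is assumed in (a). Priors without an atom are included as the case $\pi_j\equiv1$.

We call $v_n$ the *best rate* for a slab and an estimator if some fixed prior gives $\mathcal R_n=O(v_n)$ and none gives $\mathcal R_n=o(v_n)$.

**Corollary 2**
*Assume the conditions of theorem 2.*

1. *Some fixed prior attains the minimax rate $n^{-r}$ if and only if $(2^{-\kappa i}g_i)_{i\ge0}\in l_\rho$. In that case $\pi_j=1/3$, $\tau_j=2^{-j(s+1/2)}$ is such a prior.*
2. *If $1+\log\min\{n,K(n)\}\asymp\ell^*(n)$ for a gauge $\ell^*$, the best rate is $(\ell^*(n)/n)^r$.*

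The restriction to fixed priors cannot be dropped. Weights that depend on $n$ can imitate the level-dependent thresholds of Delyon & Juditsky (1996).

**Proposition 1**
*Let $0<p<2$, $\gamma=\phi$, $\tau_j=1$ and $(1-\pi_j)/\pi_j=\exp(5)(1+n)^{-1/2}4^{(j-j_n)_+}$. Then all three estimators satisfy $\mathcal R_n\asymp n^{-r}$.*

## 4. Examples

Consider first the exponential-power slab $\gamma(x)\propto\exp(-|x|^\nu)$, $\nu>0$. Put $\bar\nu=\nu$ for the mean and the median, and $\bar\nu=\min(\nu,1)$ for the Bayes Factor. Then $g_i\asymp2^{\bar\nu i}$. Thus $K(n)$ is bounded, grows like a power of $\log n$, or grows like a power of $n$, and corollary 2 gives the following.

**Corollary 3**
*For $0<p<2$ the best rate for the exponential-power slab is*

$$\begin{cases}n^{-r},&\bar\nu<\kappa,\ \text{ or }\ \bar\nu=\kappa\text{ and }q\le p,\\ (\log\log n/n)^r,&\bar\nu=\kappa\text{ and }q>p,\\ (\log n/n)^r,&\bar\nu>\kappa .\end{cases}$$

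For the Gaussian slab, $\nu=2>\kappa$. Hence, for $p<2$, no fixed hyperparameters improve on the rate of the mean and the median in part 1 of corollary 1.

The inequality $\kappa>1$ is equivalent to $p>(2s+2)/(2s+1)$. For the Bayes Factor, $g_i\le2^ih_0$ whatever the slab, so in this range every slab can attain the minimax rate. This explains the boundary found by AAA.

The same boundary governs all three estimators under the Laplace slab, in agreement with the rates of Dolera *et al.* (2024) for unscaled Laplace priors. Below it, the Laplace slab does no better than the Gaussian. For instance, $s=p=1$ gives $\kappa=1/2$.

For Student slabs with more than two degrees of freedom, $h_i\asymp i+1$, and the minimax rate is attainable on every ball with $p<2$. Compactly supported slabs have the same best rates as the Gaussian.

Intermediate losses also occur. If $h(x)\asymp x^\kappa\exp\{(\log x)^b\}$ for large $x$, with $0<b<1$, the best rate for the mean and the median is $\{(\log n)^b/n\}^r$.

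## 5. Discussion and concluding remarks

For spatially inhomogeneous functions, the polynomial loss found by AAA comes from the choice of hyperparameters. By theorem 2, every slab considered here can attain $(\log n/n)^r$. The tail of the slab determines only how much of the logarithm can be removed.

The prior (11) shows how this happens. A light-tailed slab must be widened by a factor $a_j$ to accommodate a few large coefficients. To keep the variance under control, its weight must then be reduced. This raises the squared threshold, in units of the noise, to order $\log a_j$. The lower bound shows that a fixed prior cannot avoid this increase, because the same level has to perform well at different sample sizes.

Theorem 2 concerns a given Besov ball, and the prior (11) is not adaptive. Adaptation without a logarithm requires pooling information across coefficients, as in Johnstone & Silverman (2005). Our assumptions on the slab also exclude the Cauchy and horseshoe densities.

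## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $w$ or the indices $i,j,k$. In the one-dimensional lemmas they do not depend on $\pi$, $t$ or $\theta$ either. A subscript $j$ indicates that a one-dimensional quantity is evaluated on level $j$.

### Appendix A1: Proof of lemma 1

The rules are odd by symmetry. The posterior has monotone likelihood ratio in $x$, and $\mathcal B(x)$ increases with $|x|$, so the rules are non-decreasing.

Let $x\ge0$ and $v>0$. The continuous part of the posterior has at least as large a density at $x-v$ as at $x+v$, and the atom lies at $0\le x$. Thus the mean and the median do not exceed $x$. The same is clear for the Bayes Factor. Hence $|d(x)|\le|x|$ and $e(0)\le1$.

For $0\le\theta\le1$,

$$E\,d(\theta+z)^2=e^{-\theta^2/2}E[d(z)^2\cosh(\theta z)]\le e(0)+\theta^2E[z^4e^{|z|}].$$

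For $\theta>1$ the left side is at most $1+\theta^2\le2\theta^2$. This proves the upper bound on $e(\theta)$. The two lower bounds come from the events $\{X\le0\}$ and $\{X\le\theta\}$.

If $\eta(\theta)\ge1$, the median and the Bayes Factor rule vanish at $\theta$. The mean equals $(1+\eta(\theta))^{-1}$ times the mean for $\pi=1$, and so is at most $\theta/2$. In all cases $e(\theta)\ge\theta^2/8$. ∎

### Appendix A2: Proofs of the main results

We begin with five lemmas. Lemmas 2 and 3 are used for theorem 1, and lemmas 4–6 for theorem 2. Lemma 2 is a modulus calculation of the kind introduced by Donoho *et al.* (1995).

**Lemma 2**
*For $\alpha\ge0$ let $\Omega_\alpha(v)=\sup_{w\in\Theta}\sum_{j,k}\min(w_{jk}^2,v2^{\alpha j})$. Then $\Omega_\alpha(v)\asymp\omega_\alpha(v)$ as $v\to0$. In particular, $\Omega_0(v)\asymp v^r$.*

*Proof of lemma 2.* Define real numbers $j_1,j_2$ by $2^{j_1(2s+1+\alpha)}=2^{j_2(2s'+\alpha)}=1/v$. Level $j$ contributes at most $v2^{j(1+\alpha)}$, so the levels $j\le j_1$ contribute $O(2^{-2sj_1})$. Filling level $j=\lceil j_1\rceil$ with the value $R2^{-j(s+1/2)}$ gives a lower bound of the same order. Together with (3), this settles $p\ge2$.

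Let $p<2$. By (3), the levels $j\ge j_2$ contribute $O(2^{-2s'j_2})$. A single coefficient $R2^{-js'}$ on level $j=\lceil j_2\rceil$ gives a lower bound of this order. Since $\min(x^2,y^2)\le|x|^p|y|^{2-p}$, the remaining levels contribute at most

$$v^{1-p/2}\sum_{j_1<j<j_2}\epsilon_j^p2^{\xi j},\qquad \xi=(1-p/2)(\alpha-\alpha_c).$$

Now $v^{1-p/2}2^{\xi j}$ equals $2^{-2sj_1}$ at $j=j_1$ and $2^{-2s'j_2}$ at $j=j_2$. This settles $\xi\ne0$. If $\xi=0$, Hölder's inequality bounds the sum of the $\epsilon_j^p$ by $Cj_2^{(1-p/q)_+}$.

It remains to prove the lower bound for $\xi=0$ and $q>p$. Put $\epsilon=Rj_2^{-1/q}$. On each level $j$ in the middle third of $[j_1,j_2]$, place $\lfloor M_j\rfloor$ coefficients equal to $(v2^{\alpha j})^{1/2}$, where

$$M_j=\epsilon^p2^{-jps'}(v2^{\alpha j})^{-p/2}=\epsilon^p2^{(j_2-j)p(s'+\alpha/2)}=\epsilon^p2^j2^{-(j-j_1)p(2s+1+\alpha)/2}.$$

For small $v$ we have $1\le M_j\le2^j$, and the sequence belongs to $\Theta$. There are at least $cj_2$ such levels, and each contributes at least $\epsilon^pv^{1-p/2}/2$. ∎

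For the Gaussian slab put

$$T=t^2,\qquad b=\frac T{1+T},\qquad Q=\frac{1-\pi}\pi\sqrt{1+T},\qquad \lambda^2=\frac2b\log\max(Q,1).$$

Then $\eta(x)=Qe^{-bx^2/2}$, and the continuous part of the posterior is $N(bx,b)$. For $x\ge0$ the mean and the median are, respectively,

$$\frac{bx}{1+\eta(x)}\qquad\text{and}\qquad\Big[bx-\sqrt b\,\Phi^{-1}\Big(\frac{1+\min(\eta(x),1)}2\Big)\Big]_+ .$$

Let $b^*=b$ for these two rules, and $b^*=1$ for the Bayes Factor. All three satisfy $|d(x)|\le b^*|x|\min\{1,1/\eta(x)\}$.

**Lemma 3**
*Let $\gamma=\phi$.*

(a) *For $x\ge0$, $0\le b^*x-d(x)\le\lambda+2$.*

(b) *If $T\le2$ and $Q\ge Q_0>1$, then $e(0)\le CT^2Q^{-5/4}$, where $C$ depends on $Q_0$.*

(c) *If $T\ge2$ and $\lambda\ge3$, then $e(0)\asymp\lambda Q^{-1-1/T}$.*

*Proof of lemma 3.* (a) The claim is clear for $x\le\lambda$, and for the Bayes Factor. Let $x>\lambda$, so that $\eta(x)\le e^{-b(x-\lambda)^2/2}$. For the mean, the difference is at most $bx\eta(x)\le\lambda+1$. For the median, it is at most $\Phi^{-1}(3/4)<1$ when $\eta(x)\le1/2$. When $\eta(x)>1/2$, we have $b(x-\lambda)^2\le2\log2$, and so $bx\le\lambda+2$.

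(b) Here $b\le2/3$. For the mean and the median,

$$e(0)\le b^2E[z^2\eta(z)^{-5/4}]\le T^2Q^{-5/4}E[z^2e^{5z^2/12}].$$

For the Bayes Factor,

$$e(0)=E[z^2I(|z|>\lambda)]\le Ce^{-5\lambda^2/12}=CQ^{-5/4}Q^{-(5/6)(1/T-1/2)}\le CT^2Q^{-5/4}.$$

(c) Here $b\ge2/3$ and $Q^{-1-1/T}=e^{-\lambda^2/2}$. We have

$$e(0)\le2\phi(\lambda)\int_0^\lambda x^2e^{-(b-1/2)(\lambda^2-x^2)}dx+2\int_\lambda^\infty x^2\phi(x)\,dx\le C\lambda\phi(\lambda).$$

If $x\ge\lambda+2/\lambda$, then $\eta(x)\le e^{-4/3}<1/2$, and $d(x)\ge\lambda/3$ for each rule. Hence $e(0)\ge c\lambda^2\Phi(-\lambda-2/\lambda)\ge c\lambda\phi(\lambda)$. ∎

The next two lemmas hold for every slab of section 2.2.

**Lemma 4**
*Let $\pi\le1/3$ and $F=\log\{(1+t)/\pi\}$. If $i\ge0$ and $|\theta|\le2^{i-1}t$, then*

$$e(\theta)\le C\big\{\min(1,\pi t^2)+\min(\theta^2,Fg_i)\big\}.$$

*Proof of lemma 4.* By lemma 1 it suffices to show that $e(0)\le C\pi t^2$ and $e(\theta)\le CFg_i$. Note that $F\ge1$ and $g_i\ge1$.

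*1. Posterior mean and median.* Both satisfy $(d(x)-a)^2\le2E[(\vartheta-a)^2\mid X=x]$ for every real $a$. Taking $a=0$ and using $\phi\le3\mu/2$, we get $e(0)\le3E\vartheta^2=3\pi t^2EU^2$.

Next, $E[e^{(\vartheta-x)^2/2}\mid X=x]=\phi(0)/\mu(x)$. Jensen's inequality, applied as in Jiang & Zhang (2009), gives

$$(d(x)-x)^2\le4\log\{\phi(0)/\mu(x)\}.$$

Let $v=\min(1,t/2)$. The interval $[\theta-v,\theta+v]$ lies in $[-2^it,2^it]$, so its prior probability is at least $2\pi v\gamma(2^i)/t\ge e^{-F}\gamma(2^i)$. Therefore $\mu(\theta+z)\ge e^{-F}\gamma(2^i)\phi(|z|+1)$. It follows that $e(\theta)\le C(F+h_i)\le CFg_i$.

*2. Bayes Factor.* On $\{\eta<1\}$ we have $3\pi(\mathcal B-1)\ge1$. Hence

$$e(0)\le3\pi\int x^2|\mathcal B(x)-1|\phi(x)\,dx\le3\pi E\int x^2\Big|\frac{\phi(x-tU)+\phi(x+tU)}2-\phi(x)\Big|\,dx .$$

The last integral is at most $Ct^2U^2$. This follows from Taylor's formula if $|tU|\le1$, and from the bound $2+t^2U^2$ otherwise. Thus $e(0)\le C\pi t^2$.

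Choose $l\le i$ with $g_i=2^{i-l}h_l$. Put $G=F+h_l$, which is finite, and $v=\min(2^lt,\sqrt G)$. Then

$$P(v/2\le|tU|\le v)\ge v\gamma(2^l)/t\ge\gamma(2^l)/(1+t).$$

By (6), $\pi\mathcal B(x)\ge c\exp(|x|v/2-3G/2)$. So $d(x)=x$ whenever $|x|>x_1$, where $x_1=CG/v$. Consequently

$$|d(\theta+z)-\theta|\le2|z|+\min(|\theta|,x_1).$$

If $v=\sqrt G$, then $x_1^2\le CG$. Otherwise $|\theta|x_1\le C2^{i-l}G$. In both cases $e(\theta)\le C2^{i-l}G\le CFg_i$. ∎

For the lower bounds put

$$A=\frac{(1-\pi)t}\pi,\qquad \varepsilon=\frac{(1-2\pi)_+}\pi .$$

Let $\bar t=t$ for the mean and the median. For the Bayes Factor let $\bar t=t/\sqrt{\min(1,\varepsilon)}$, which is infinite when $\varepsilon=0$.

**Lemma 5**
*There are constants $c,c_0>0$, depending only on $\gamma$, such that:*

(a) *if $\bar t\ge1$ and $A\le1$, then $e(0)\ge c$;*

(b) *if $\theta^2\le\log A$, then $e(\theta)\ge c\theta^2$;*

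(c) *if $2^{i+1}\bar t\le\theta\le\sqrt{c_0g_i}$ for some $i\ge0$, then $e(\theta)\ge c\theta^2$.*

*Proof of lemma 5.* (a) It suffices to find a constant $x_0$ such that $d(x)\ge1/6$ for $x\ge x_0$.

Suppose that $t\ge1$. The atom has prior mass at most $\pi/t$. The continuous part of the prior has density at most $\gamma(0)\pi/t$ everywhere, and at least $\gamma(1)\pi/t$ on $[2/3,1]$. Weighting the prior by $e^{x\vartheta-\vartheta^2/2}$, we obtain for $x\ge0$

$$E[(1+|\vartheta|)I(\vartheta\le1/3)\mid X=x]\le Ce^{x/3}e^{-2x/3}.$$

This gives the claim for all three rules.

The case $t<1\le\bar t$ occurs only for the Bayes Factor, and then $(1-\pi)/\pi\le1+\varepsilon\le1+t^2$. By (6),

$$\mathcal B(x)\ge1+\tfrac12t^2\big\{x^2E[U^2e^{-U^2/2}]-EU^2\big\}.$$

This exceeds $1+t^2$ for $x\ge x_0$, and then $d(x)=x$.

(b) We may take $\theta\ge0$. The density $\mathcal B\phi$ of $tU+z$ is at most $\gamma(0)/t$, so

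$$\eta(\theta)\ge A\phi(\theta)/\gamma(0)\ge\phi(0)e^{\theta^2/2}/\gamma(0).$$

Thus $\eta(\theta)\ge1$ when $\theta$ exceeds a constant, and lemma 1 applies. For smaller $\theta$, use $e(\theta)\ge\theta^2\Phi(-\theta)$.

(c) Monotonicity and the moment condition give $\gamma(x)\le C|x|^{-3-\delta}$ for some $\delta>0$. Hence, for some $\zeta\in(0,1)$,

$$E[(1+U^2)e^{\zeta h(U)}]=C\int(1+x^2)\gamma(x)^{1-\zeta}dx<\infty. \tag{12}$$

Take $c_0\le\zeta/3$.

*1. Posterior mean and median.* Since $t\le\theta/2$, we have $\mu(\theta)\ge P(|U|\le1)\phi(3\theta/2)$. By (12),

$$P(\vartheta>\theta/2)\le P(U>2^i)\le Ce^{-\zeta h_i}\le Ce^{-3\theta^2}.$$

Therefore

$$E[(1+\vartheta)I(\vartheta>\theta/2)\mid X=\theta]\le C(1+\theta)e^{-\theta^2}.$$

When $\theta$ exceeds a constant, this implies $d(\theta)\le3\theta/4$. The two lower bounds of lemma 1 now cover large and small $\theta$.

*2. Bayes Factor.* Here $\varepsilon>0$, $t\le\bar t$ and $t^2\le\varepsilon\bar t^{\,2}$. By (9),

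$$\theta\bar t\le\theta^22^{-i-1}\le c_0h_l2^{-l-1},\qquad 0\le l\le i .$$

It follows that, for all $u\ge0$,

$$\theta tu-t^2u^2/2\le c_0\max\{h_0,h(u)\}.$$

Indeed, for $u<1$ take $l=0$. For $1\le u<2^{i+1}$ take $l=\lfloor\log_2u\rfloor$. For larger $u$ the left side is at most $\theta^2/2\le c_0h_i$.

Using $\cosh v-1\le v^2e^{|v|}/2$ and (12), we get

$$\mathcal B(\theta)-1\le C\theta^2t^2\le C\varepsilon(c_0h_0)^2,$$

where $C$ does not depend on $c_0$. For small $c_0$ this gives $\mathcal B(\theta)\le1+\varepsilon=(1-\pi)/\pi$. Hence $\eta(\theta)\ge1$, and lemma 1 applies. ∎

Let $p<2$ and $p_0=2/(2s+1)$, so that $p-p_0=\kappa r$. For each $i$ with $g_i<\infty$, define the number $D_i$ and the integer $m(i)$ by

$$D_i=(2^{-\kappa i}g_i)^r,\qquad 2^{m(i)(2s+1)}\le4^i/g_i<2^{(m(i)+1)(2s+1)} .$$

Put $\rho'=\rho/r\in[1,\infty]$. Then $K(2^i)^r=\|(D_l)_{l\le i}\|_{\rho'}$. By duality, for non-negative numbers $x_m$,

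$$\sup\Big\{\sum_m\epsilon_m^px_m:\ \epsilon_m\ge0,\ \|\epsilon\|_q\le1\Big\}=\|x\|_{\rho'}. \tag{13}$$

**Lemma 6**
*For any finite positive numbers $g_i$,*

$$D_i=2^{-ip}g_i(4^i/g_i)^{p_0/2}\asymp2^{m(i)-ip}g_i. \tag{14}$$

*If $m(\cdot)$ is constant on a finite set $\mathcal I$ with largest element $i^*$, then $\sum_{i\in\mathcal I}D_i\le CD_{i^*}$. The constants depend only on $s$ and $p$.*

*Proof of lemma 6.* Formula (14) follows from $1-p_0/2=r$ and $p-p_0=\kappa r$. If $m(i)=m$, then $D_i\asymp2^{i(2-\kappa)r}2^{-2sm}$. This grows geometrically in $i$, because $\kappa<2$. ∎

#### Proof of theorem 1

Lemmas 1 and 3(a) give

$$e(\theta)\le C\big\{e(0)+(1-b^*)^2\theta^2+\min(\theta^2,\max(1,\lambda^2))\big\}.$$

They also give $e(\theta)\ge(1-b^*)^2\theta^2/2$ for all $\theta$, and $e(\theta)\ge c\theta^2$ for $|\theta|\le\max(1,\lambda)$. Reducing the moduli of the coefficients does not take a sequence out of $\Theta$. Hence, for any hyperparameters and with absolute constants,

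$$\mathcal R_n\asymp V+S+H, \tag{15}$$

where, with $\Lambda_j^2=\max(1,\lambda_j^2)/n$,

$$V=\frac1n\sum_j2^je_j(0),\qquad S=\sup_\Theta\sum_j(1-b_j^*)^2\|w_j\|_2^2,\qquad H=\sup_\Theta\sum_{j,k}\min(w_{jk}^2,\Lambda_j^2).$$

Put $J_\alpha=\alpha^{-1}\log_2n$, so that $T_j=c_12^{\alpha(J_\alpha-j)}$. Let $v_n$ be the middle term of (8).

For the Bayes Factor, $S=0$. For the other two rules, $1-b_j\asymp\min(1,2^{\alpha j}/n)$, and (3) gives

$$cn^{-2s'/\alpha}\le S\le C(n^{-2s'/\alpha}+n^{-2}\log n).$$

*1. The case $\beta>0$.* The finitely many levels with $\pi_j>1/3$ contribute $O(L/n)$ to $V$ and $H$, and can be ignored. On the other levels,

$$Q_j\ge2,\qquad Q_j\asymp2^{\beta j}\sqrt{1+T_j},\qquad \log Q_j\asymp1+j+(J_\alpha-j)_+\asymp L+j .$$

By (3), the levels $j>\log_2n/(2s')$ contribute $O(1/n)$ to $H$ and to the sums in lemma 2. On the remaining levels, $\Lambda_j^2\asymp L/n+2^{\alpha j}L/n^2$. Thus $H\asymp\Omega_0(L/n)+\Omega_\alpha(L/n^2)$. Splitting the levels at $J_\alpha$ also shows that

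$$\Omega_\alpha(L/n^2)\le\Omega_0(L/n)+Cn^{-2s'/\alpha}. \tag{16}$$

By lemma 2, $S+H\asymp(L/n)^r+\Delta_n$ for each rule.

It remains to show that $cv_n\le V\le C(v_n+L/n)$. By lemma 3(b), and since $2\alpha+5\beta/4>1$, the levels with $T_j<2$ contribute at most

$$\frac Cn\sum_{T_j<2}2^jT_j^22^{-5\beta j/4}\le Cn^{-1+(1-5\beta/4)/\alpha}=O(v_n).$$

On the levels with $T_j\ge2$ we have $\lambda_j^2\asymp\log Q_j\asymp L$. Put $y_j=L/T_j$, which is a geometric sequence. For large $n$, lemma 3(c) gives

$$c\,2^{j(1-\beta)}y_j^{1/2}e^{-Cy_j}\le2^je_j(0)\le C\,2^{j(1-\beta)}y_j^{1/2}e^{-cy_j}.$$

Moreover, $2^{j(1-\beta)}\asymp nv_ny_j^{(1-\beta)/\alpha}$. A level with $y_j\asymp1$ shows that $V\ge cv_n$. If $\beta\le1$, the upper bounds sum to $O(nv_n)$. If $\beta>1$, they sum to $O(1)$, because $2^{j(1-\beta)}\le1$.

*2. The case $\beta=0$.* Now $\alpha>1$ and $v_n=2^{J_\alpha}/n$. We have $e_j(0)\le C\min(1,T_j^2)$. For the mean and the median this follows from $|d(x)|\le b|x|$. For the Bayes Factor it follows from lemma 3(b) with $Q_0=(1-c_2)/c_2$. On level $\lceil J_\alpha\rceil$, lemma 3(a) gives $d(x)\ge cx-C$, so $e_j(0)\ge c$. Hence $V\asymp v_n$.

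For $j\le J_\alpha$ we have $\Lambda_j^2\le C(1+J_\alpha-j)/n$. These levels contribute $O(v_n)$ both to $H$ and to $\Omega_\alpha(n^{-2})$. The levels $j>J_\alpha$ contribute $O(n^{-2s'/\alpha})$ to $H$. For the Bayes Factor they also satisfy $\Lambda_j^2\asymp2^{\alpha j}/n^2$.

Thus $V+S+H\asymp v_n+\Delta_n$ for each rule. Since $H\ge\Omega_0(1/n)\asymp n^{-r}$, this is (8). ∎

#### Proof of corollary 1

For $\beta>0$, the middle term of (8) is $O\{(L/n)^r\}$ exactly when $(1-\beta)/\alpha\le1/(2s+1)$. The same is true of $n^{-2s'/\alpha}$ exactly when $2s'/\alpha\ge r$. The claim for the Bayes Factor follows from (16).

For part 2, substitute $\beta=0$ and $\alpha=2s+1$ into (8). The inequality $2s+1\le\alpha_c$ is equivalent to $p\ge(2s+2)/(2s+1)$, and the cases of equality correspond. ∎

#### Proof of theorem 2

Write $u_j=\sqrt n\,2^{-j(s+1/2)}$. Iterating the definition of a gauge gives $\ell(x^a)\le Ca^C\ell(x)$ for $a\ge1$. In particular, $\ell(n)\le C(\log n)^C$ for $n\ge2$.

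*1. Sufficiency.* Assume (b), use the prior (11), and fix $w\in\Theta$. Then $t_j=a_ju_j$.

Assign to each coefficient the smallest $i\ge0$ with $|w_{jk}|\le2^{i-1}\tau_j$. Let $N_{ij}$ be the number of coefficients on level $j$ with index $i$. For $i\ge1$ these coefficients exceed $2^{i-2}\tau_j$ in modulus, so

$$N_{ij}\le4^p\epsilon_j^p\,2^ja_j^{-p}2^{-ip}. \tag{17}$$

If $i\ge1$ and $N_{ij}\ge1$, then (17) gives $2^i\le Z_j/a_j$. Hence $a_j<Z_j$, and since $6/\kappa>1$ this forces $a_j=K(Z_j)^{6/\kappa}$. Together with (b), we obtain

$$0\le\log a_j\le C\ell(2^j),\qquad K(2^i)^{6/\kappa}\le Ca_j\quad\text{whenever }i\ge1,\ N_{ij}\ge1. \tag{18}$$

No other property of $a_j$ will be used.

By lemma 4, the risk is at most $C(\Sigma_1+\Sigma_2+\Sigma_3)$, where $F_j=\log\{3a_j^2(1+a_ju_j)\}$ and

$$\Sigma_1=\sum_j2^j\min(n^{-1},2^{-j(2s+1)}),\qquad \Sigma_2=\sum_{j,k}\min(w_{jk}^2,F_j/n),$$

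$$\Sigma_3=\frac1n\sum_j\sum_{i\ge1}N_{ij}\min(4^ia_j^2u_j^2,F_jg_i).$$

Clearly $\Sigma_1=O(n^{-r})$.

For $\Sigma_2$, define $J$ by $2^{J(2s+1)}=n/\ell(n)$, so that $J\ge1$ for large $n$. Then $u_j^2=\ell(n)2^{(J-j)(2s+1)}$, and (18) gives

$$F_j\le C\ell(n)(1+|j-J|)^C.$$

A level $j\le J$ contributes at most $2^jF_j/n$. A level $j>J$ contributes at most $R^p2^{-jps'}(F_j/n)^{1-p/2}$. Both bounds are at most $C(\ell(n)/n)^r2^{-c|j-J|}$. Hence $\Sigma_2=O\{(\ell(n)/n)^r\}$.

Now consider a term of $\Sigma_3$ with $N_{ij}\ge1$. By (18), $g_i$ is finite. Put

$$y=4^iu_j^2/g_i\asymp2^{(j_n+m(i)-j)(2s+1)}.$$

Since $u_j^2\le yK(2^i)\le Cya_j$, we have $F_j\le C\log(3a_j)\log(3+y)$. By (14), (17) and the identity $2^j/n=n^{-r}u_j^{-p_0}$, the term is at most

$$Cn^{-r}\epsilon_j^pD_i\,a_j^{-p}F_j\,y^{-p_0/2}\min(a_j^2y,1).$$

Let $\chi=(p-p_0)/3=\kappa r/3$. Bound the minimum by $(a_j^2y)^{(p_0+\chi)/2}$ if $y\le1$, and by 1 otherwise. After absorbing the logarithms, the term is at most

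$$Cn^{-r}\epsilon_j^p\,D_ia_j^{-\chi}\,2^{-c|j-j_n-m(i)|}.$$

By (18), $a_j^{-\chi}\le CK(2^i)^{-2r}$. Define

$$\bar D_m=\sup\{D_iK(2^i)^{-2r}:\ K(2^i)<\infty,\ m(i)=m\},\qquad \sup\emptyset=0 .$$

For fixed $j$ and $m$, the set of $i\ge1$ with $N_{ij}\ge1$ and $m(i)=m$ is finite. By lemma 6, the sum of $D_ia_j^{-\chi}$ over this set is at most $C\bar D_m$. Applying (13) for each fixed value of $j-m$, we get

$$\Sigma_3\le Cn^{-r}\sum_{j,m}\epsilon_j^p\bar D_m2^{-c|j-j_n-m|}\le Cn^{-r}\|\bar D\|_{\rho'} .$$

If $\rho'=\infty$, then $\|\bar D\|_{\rho'}\le1$. Otherwise let $\sigma_i=\sum_{l\le i}D_l^{\rho'}\ge1$. Summing over the indices with $\sigma_i<\infty$,

$$\|\bar D\|_{\rho'}^{\rho'}\le\sum_i\frac{D_i^{\rho'}}{\sigma_i^2}\le\frac1{\sigma_0}+\sum_{i\ge1}\Big(\frac1{\sigma_{i-1}}-\frac1{\sigma_i}\Big)\le2 .$$

Thus $\Sigma_3=O(n^{-r})$, which proves (a).

*2. Necessity: the slab cannot be too wide.* Assume that a fixed prior satisfies (a). On level $j$, both $A$ and $\bar t$ are proportional to $\sqrt n$. We write the first as $A_j(n)$ and the second as $\bar a_ju_j$, where $\bar a_j\in(0,\infty]$ does not depend on $n$. We claim that, for all large $j$,

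$$\log\min(\bar a_j,2^j)\le C\ell(2^j). \tag{19}$$

Put $a=\min(\bar a_j,2^j)$. We may assume that $a\ge8$. Consider the two sample sizes

$$n_1=\lceil2^{j(2s+1)}/a\rceil,\qquad n_2=\lceil2^{j(2s+1)}\log a\rceil .$$

Both lie between $2^{2sj}$ and $2^{Cj}$. So (a) applies to them, with $\ell(n)$ replaced by $C\ell(2^j)$. At sample size $n_1$ we have $\bar t_j^{\,2}\ge\bar a_j^2/a\ge1$.

Suppose that $A_j(n_1)\le1$. Lemma 5(a), applied at $w=0$, gives

$$c\,2^j/n_1\le\mathcal R_{n_1}\le C(\ell(2^j)/n_1)^r .$$

Hence $a\le C\ell(2^j)^{2s}$, which implies (19).

Suppose instead that $A_j(n_1)>1$. Then $A_j(n_2)>\sqrt{n_2/n_1}\ge\sqrt a$. Fill level $j$ with the value $\min(R,1/2)2^{-j(s+1/2)}$ and set the other levels to zero. At sample size $n_2$ these coefficients satisfy $\theta^2\le\frac12\log a\le\log A_j(n_2)$. By lemma 5(b),

$$c\,2^{-2sj}\le\mathcal R_{n_2}\le C2^{-2sj}\{\ell(2^j)/\log a\}^r .$$

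This again gives (19).

*3. Necessity: a narrow slab needs a heavy tail.* Let $N$ be a large integer, $I=\lfloor\log_2N\rfloor$ and $J=4(I+1)$. By (19) there is a constant $C_1>0$ such that, with $a=\exp\{C_1\ell(N)\}$,

$$\min(\bar a_j,2^j)\le a,\qquad J\le j\le3J .$$

If $a\ge2^J$, then $\log N\le C\ell(N)$, which gives the bound in (b) at $N$. So assume that $a<2^J$. Then $\bar a_j\le a$ on all these levels.

For the rest of the proof replace $g_i$, $i\le I$, by $\min(g_i,N^3)$, and redefine $D_i$ and $m(i)$ accordingly. Lemmas 5(c) and 6 remain valid. Let $K'$ be the new value of $K(N)$. Since $\kappa<2$, we have $K'\ge\min\{N,K(N)\}$. Also $N^{-3}\le4^i/g_i\le N^2$, so $|m(i)|\le J$.

Take the sample size

$$n=\big\lfloor c_02^{-2s-3}a^{-2}2^{2J(2s+1)}\big\rfloor .$$

It lies between $c2^{4sJ}$ and $N^C$. By (a),

$$n\mathcal R_n\le Cn^{1/(2s+1)}\ell(N)^r\le C2^{2J}\ell(N)^r. \tag{20}$$

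For each value $m$ taken by $m(\cdot)$ on $\{0,\dots,I\}$, let $i=i_m$ be the largest index in this set with $m(i)=m$. Put $j=2J+m$ and $\theta_m=\sqrt{c_0g_i}$. The choice of $n$ gives

$$c\,\theta_m\le2^{i+1}au_j\le\theta_m .$$

Since $\bar t_j\le au_j$, lemma 5(c) shows that $e_j(\theta_m)\ge c\theta_m^2$.

Let $(\epsilon_m)$ be non-negative with $\|\epsilon\|_q\le\min(1,R)$. On level $j=2J+m$, place $\lfloor M_m\rfloor$ coefficients equal to $\theta_m/\sqrt n$, where

$$M_m=\epsilon_m^p2^j(u_j/\theta_m)^p\le2^j .$$

Set all other coefficients to zero. Then $2^{js'}\|w_j\|_p\le\epsilon_m$, so $w\in\Theta$. By (14),

$$M_m\theta_m^2\asymp\epsilon_m^p2^{2J}a^{-p}D_{i_m}.$$

Rounding down loses at most $\theta_m^2\le c_0N^3$ on each level. Therefore

$$n\mathcal R_n\ge c\,2^{2J}a^{-p}\sum_m\epsilon_m^pD_{i_m}-CJN^3 .$$

By (13) and lemma 6, the supremum of the last sum over $\epsilon$ is at least $c(K')^r$. Comparing with (20), and using $JN^3\le2^{2J}$, we obtain

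$$(K')^r\le Ca^p\ell(N)^r .$$

Hence $\log\min\{N,K(N)\}\le\log K'\le C\ell(N)$, which is (b). ∎

#### Proof of corollary 2

The equivalence in part 1 is theorem 2 with $\ell\equiv1$. If $K$ is bounded, (18) holds with $a_j\equiv1$, so the sufficiency proof applies to the stated prior.

In part 2, theorem 2 shows that the rate is attained. If $\ell^*$ is bounded, the minimax lower bound shows that it cannot be improved. Let $\ell^*$ be unbounded, and suppose that a fixed prior gives $\mathcal R_n=o\{(\ell^*(n)/n)^r\}$. Put

$$\psi(x)=\min\Big\{1,\ \sup_{n\ge x}\frac{n\mathcal R_n^{1/r}}{\ell^*(n)}\Big\},\qquad \ell(x)=1+\sup_{1\le y\le x}\psi(y)\ell^*(y).$$

Since $\psi$ decreases to zero, $\ell$ is a gauge and $\ell=o(\ell^*)$. It satisfies (a) but not (b), which contradicts theorem 2. ∎

#### Proof of proposition 1

We use (15), with $n\ge2$. Here $T_j=n$, $Q_j=\exp(5)\,4^{(j-j_n)_+}$ and $9\le\lambda_j^2\le C\{1+(j-j_n)_+\}$. By (3), $S=O(n^{-2})$. By lemma 3(c),

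$$V\le\frac Cn\sum_j2^j\lambda_j/Q_j=O(n^{-r}).$$

Finally,

$$H\le C\frac{2^{j_n}}n+R^p\sum_{j>j_n}2^{-jps'}(\lambda_j^2/n)^{1-p/2}=O(n^{-r}).$$

The minimax lower bound completes the proof. ∎
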